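# Counting Distinct Elements Under Person-Level Differential Privacy in Linear Time with Optimal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider privately estimating how many distinct elements a dataset contains when one person may hold arbitrarily many of them. Knop and Steinke gave an algorithm that competes with the largest count obtainable by keeping $\ell$ elements per person. It takes time $O(|D|^{1.5}\ell_{\max}^2)$, and their guarantee for a linear-time variant loses a factor of two in the count. We remove this tradeoff. For every $\varepsilon\le1$, our $\varepsilon$-differentially private algorithm runs in expected linear time, needs no bound $\ell_{\max}$, and has no multiplicative loss. With probability $1-\beta$, it competes with every $\ell$ at once, with additive error $O\big(\frac{\ell}{\varepsilon}\log\frac{1+\log\ell}{\beta}\big)$. This rate is optimal.

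## 1 Introduction

The size of a vocabulary, the number of products sold and the number of places visited are all distinct counts. When the underlying records belong to individuals, we would like to publish such a count under differential privacy (DP) [DMNS06], protecting everything that any one person contributed.

Formally, a dataset is a list $D=(u_1,\dots,u_n)$ of finite sets, one for each person. Person $i$ is an *owner* of every $x\in u_i$. We write $|D|=\sum_i|u_i|$, and we wish to estimate
$$\mathrm{DC}(D)=\Big|\bigcup_i u_i\Big|.$$
One additional person can raise this count by any amount, so a private algorithm cannot certify a useful upper bound. Following Knop and Steinke [KS23], we seek a large lower bound that holds with high confidence.

### 1.1 Our Contributions

The benchmark of [KS23] is the best count that survives a contribution limit of $\ell$:
$$\mathrm{DC}(D;\ell)=\max\Big\{\Big|\bigcup_i v_i\Big| : v_i\subseteq u_i,\ |v_i|\le \ell \text{ for all } i\Big\}.$$
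Given a parameter $\ell_{\max}$, their main theorem provides an $\varepsilon$-DP estimate $\hat\nu$ that is at most $\mathrm{DC}(D)$ with probability at least $1-\beta$. With probability at least $1-2\beta$, it satisfies
$$\hat\nu\ \ge\ \max_{\ell\le\ell_{\max}}\ \mathrm{DC}(D;\ell)-\frac{10\ell+18\ell_A^*}{\varepsilon}\log\frac{\ell_{\max}}{\beta},$$
where $\ell_A^*\le\ell_{\max}$ maximizes $\mathrm{DC}(D;\ell)-\frac\ell\varepsilon\log\frac1{2\beta}$. The running time is $O(|D|^{1.5}\ell_{\max}^2)$.

Our main result has linear running time and the optimal error rate.

**Theorem 1.1 (Optimal Error in Linear Time).** There is an absolute constant $C$ such that the following holds. Let $\varepsilon\in(0,1]$ and $\beta\in(0,\frac12)$, and let $(\hat\ell,\hat\nu)$ be the output of Algorithm 1 on any dataset $D$.

- **Privacy:** The algorithm is $\varepsilon$-DP.
- **Lower bound:** $\mathbb P[\hat\nu\le \mathrm{DC}(D)]\ge1-\beta$.
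- **Upper bound:**
$$\mathbb P\left[\mathrm{DC}(D)\ge\hat\nu\ge\max_{\ell\ge1}\ \mathrm{DC}(D;\ell)-\frac{C\ell}{\varepsilon}\log\frac{1+\log \ell}{\beta}\right]\ge1-\beta .$$
- **Computational efficiency:** The expected running time is $O(n+|D|)$, with a constant independent of $\varepsilon$ and $\beta$.

The benchmark can be reached with $\ell$ far below the sizes of the records, and this is what makes it hard to match quickly. For example, let $u_i=\{1,\dots,n-i+1\}$. Then $\mathrm{DC}(D;1)=n$, so our error is $O(\varepsilon^{-1}\log(1/\beta))$. The linear-time greedy count of [KS23] halves the number of uncounted elements in each round. With limit $\ell$ it still misses $\lfloor n2^{-\ell}\rfloor$ elements.

The constant $C$ from our proof is large, so the improvement in error is asymptotic, and we report no experiments. A simpler algorithm has a moderate constant and covers all $\varepsilon>0$, at the cost of a logarithmic factor in time.

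**Theorem 1.2 (A Near-Linear-Time Variant).** Let $\varepsilon>0$, $\beta\in(0,\frac12)$, $\ell_{\max}\in\mathbb N$ and $J=1+\lceil\log_2\ell_{\max}\rceil$. Algorithm 2 has the following properties on every dataset $D$.

- **Privacy:** It is $\varepsilon$-DP.
- **Lower bound:** $\mathbb P[\hat\nu\le \mathrm{DC}(D)]\ge1-\beta$.
- **Upper bound:** $\mathbb P\big[\hat\nu\ge\max_{\ell\le\ell_{\max}}\mathrm{DC}(D;\ell)-\frac{60\ell}{\varepsilon}\log\frac J\beta\big]\ge1-2\beta$.
- **Computational efficiency:** The expected running time is $O\big((n+|D|)\log(n+2+\frac1\varepsilon\log\frac1\beta)+J^2\big)$.

A packing argument like that of Dong and Yi [DY23] shows that the error rate in Theorem 1.1 cannot be improved, whatever the running time.

**Proposition 1.3 (Optimality).** Let $\varepsilon\in(0,1]$, $\beta\in(0,\frac1{10}]$ and $L\in\mathbb N$. Let $M$ be $\varepsilon$-DP. Suppose that $\mathbb P[|M(D)-\mathrm{DC}(D)|\le\kappa\ell]\ge1-\beta$ whenever $\ell\in[L]$ and every record of $D$ has size at most $\ell$. Then
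$$\kappa\ge\frac1{4\varepsilon}\log\frac{(1-\beta)(1+\lfloor\log_4L\rfloor)}{\beta}.$$

**Counting by deferred acceptance.** We need a count that is accurate, quick to compute, and insensitive to any one person. We obtain it from a multi-level version of deferred acceptance [GS62, Kav14], which we call the *offer process*.

Its input is a list of people with integer *depths* $d_i\ge0$, an integer *floor* $f\ge0$, and a nonnegative integer capacity for each bin. Person $i$ has one *main bin*, and an *overflow bin* $(i,r)$ for each $f\le r\le d_i$.

- Each element $x$ has a list of offers, formed as follows. Let $r$ decrease from $\max_i d_i$ to $f$. For each $r$, go through the owners $i$ of $x$ with $d_i\ge r$, in decreasing order of $i$. Append an offer to the main bin of $i$, followed by an offer to the bin $(i,r)$. Both offers have *depth* $r$.
- A bin prefers offers of smaller depth, and breaks ties by a fixed order on its person's record. Of the offers it has received, it *holds* the best ones, up to its capacity, and *rejects* the others.
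- An offer not yet made is *due* if it is first on its list, or if its predecessor has been rejected.

The process makes due offers one at a time until none remains. Its *count* is the number of elements held at the end. The order of execution does not matter, and removing a person changes the count by at most that person's total capacity (Lemma A.1). Giving everyone depth about $\log_2n$ leads to Theorem 1.2.

**Reaching linear time.** Person $i$ costs $O(|u_i|)$ time for each depth at which they receive offers. Three further ideas make the total cost linear.

First, we give larger records smaller depths, with about $K4^r$ people at depth $r$, where $K\approx\varepsilon^{-1}\log(1/\beta)$. When the capacity is adequate, only $O(K4^r)$ people reject offers at depth $r$. Their records are no larger than those at depth $r-1$, so the costs sum to $O(|D|)$.

Second, inserting one person shifts the ranks of others and could change about $\log n$ depths. We add noise to the number of people at each depth. A coupling then reduces this to one changed depth, while preserving pure DP.

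Third, we must notice privately when the capacity has become too small, before doing too much work. The work itself may be very sensitive. The loads of the overflow bins are not, and they bound both the work and the bias. We therefore halve the capacity repeatedly within a single execution, and stop when these loads become large.

Algorithm 1 uses the parameters
$$\eta=\frac{\varepsilon}{160},\qquad \gamma=\frac\beta5,\qquad K=\Big\lceil\frac{32}{\eta}\log\frac1\gamma\Big\rceil .$$
For each integer *scale* $a\ge0$, let $f(a)$ be the least integer $f\ge0$ with $\eta K4^f\ge6\log(a+2)$, and put
$$K_a=K4^{f(a)},\qquad p_{a,r}=2^{a+f(a)-r},\qquad w_a=\frac1{(a+1)^2}-\frac1{(a+2)^2}.$$

> **Algorithm 1: Linear-Time Distinct Count** $(D;\varepsilon,\beta)$
>
> 1. Sort the people stably so that $|u_1|\ge\dots\ge|u_n|$.
> 2. For $r\ge0$, draw $Y_r=2K4^r+\lfloor\mathrm{Lap}(2^r/\eta)\rfloor$. Set $d_i=\min\{r:\sum_{t\le r}\max(Y_t,0)\ge i\}$.
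> 3. Draw independent $U_{i,r}$, uniform on $(0,1)$.
> 4. The *process at scale $a$* has floor $f(a)$, main capacities $2^a$, and overflow capacities $\lceil p_{a,r}-U_{i,r}\rceil$. Let $g_a$ be its count, and let $M_{a,r}$ be the total final load of its overflow bins of depth $r$. Define
> $$q_a=\max\Big\{0,\ \max_{r\ge f(a)}\frac{M_{a,r}}{2^{a+r-f(a)}}-100K_a\Big\},\qquad T_a=\sum_{b\ge a}\gamma w_be^{\eta q_b}.$$
> 5. Draw $\Theta>0$ with $\mathbb P[\Theta\ge s]=1/(1+s)$. Let $\hat a=\min\{a:T_a\le\Theta\}$ and $\hat\ell=2^{\hat a}$.
> 6. Return $\hat\ell$ and $\hat\nu=g_{\hat a}-\frac{\hat\ell}\eta\log\frac1\gamma+\mathrm{Lap}(\hat\ell/\eta)$.

An overflow capacity equals $p_{a,r}$ when $p_{a,r}\ge1$, and equals $\mathbf 1[U_{i,r}<p_{a,r}]$ otherwise. Step 4 is only a definition. Appendix B produces exactly this output distribution while evaluating only the quantities it needs.

> **Algorithm 2: Near-Linear-Time Distinct Count** $(D;\ell_{\max},\varepsilon,\beta)$
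>
> 1. Let $\varepsilon'=2\varepsilon/5$ and $\tilde n=n+\frac5\varepsilon\log\frac1\beta+\mathrm{Lap}(5/\varepsilon)$. Let $h\ge0$ be the least integer with $2^h>\tilde n$.
> 2. For $a\in[J]$, let $g_a$ be the count of the offer process with all depths $h$, floor $0$, main capacities $2^a$ and overflow capacities $0$.
> 3. Select $\hat a$ by Theorem 3.2, with parameters $\varepsilon',\beta$, scores $s_a=g_a-\frac{2^{a+1}}{\varepsilon'}\log\frac1\beta$ and sensitivities $2^a$.
> 4. Return $\hat\ell=2^{\hat a}$ and $\hat\nu=g_{\hat a}-\frac{\hat\ell}{\varepsilon'}\log\frac1\beta+\mathrm{Lap}(\hat\ell/\varepsilon')$.

Appendix A proves the three results.

## 2 Related Work

The closest work is [KS23], from which we take the problem and the benchmark. Their algorithm can be improved using known tools: restrict $\ell$ to powers of two, as in [RS15], and compute each $\mathrm{DC}(D;\ell)$ by almost-linear-time maximum flow [CKL+22]. This combination is the strongest baseline we know of. The table omits constants and the $\ell_A^*$ term, and assumes nonempty records and $\varepsilon\le1$.

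| Method | Target | Additive error | Time |
|---|---|---|---|
| [KS23], matching | $\mathrm{DC}(D;\ell)$ | $\frac\ell\varepsilon\log\frac{\ell_{\max}}\beta$ | $\lvert D\rvert^{1.5}\ell_{\max}^2$ |
| [KS23], greedy | $\frac12\mathrm{DC}(D;\ell)$ | $\frac\ell\varepsilon\log\frac{\ell_{\max}}\beta$ | $\lvert D\rvert+\ell_{\max}\log\ell_{\max}$ |
| [KS23] with [RS15, CKL+22] | $\mathrm{DC}(D;\ell)$ | $\frac\ell\varepsilon\log\frac{1+\log\ell_{\max}}\beta$ | $\lvert D\rvert^{1+o(1)}+\mathrm{polylog}\,\ell_{\max}$ |
| Theorem 1.1 | $\mathrm{DC}(D;\ell)$ | $\frac\ell\varepsilon\log\frac{1+\log\ell}\beta$ | $\lvert D\rvert$ (expected) |

R2T [DFY+22] and the polynomial-time variants of the shifted inverse mechanism [FDY22] also apply to distinct counts, and solve linear programs. The exact shifted inverse mechanism and its extensions [LRSS25] bound the error by the effect of deleting a few people. That can be smaller than our bound on particular datasets, but these mechanisms are not efficient in general. Our optimality claim is the worst-case statement of Proposition 1.3.

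The doubly logarithmic rate on an unbounded domain was established for means and sums by Dong and Yi [DY23]. There, each contribution can be clipped on its own. Our contribution is to attain this rate in linear time against a benchmark that requires coordination between people. Step 5 of Algorithm 1 is a reformulation of AboveThreshold with Gumbel noise, whose output probabilities were computed by Durfee [Dur23].

Kavitha [Kav14] used multi-level deferred acceptance to find matchings of nearly maximum size. Order independence and comparative statics for deferred acceptance are classical [MW71, GS85], and Lemma A.1 reproves the form we need. It is also known that extra capacity makes augmenting paths of logarithmic length sufficient. Assadi, Bernstein and Langley [ABL20] use this for non-private load balancing in time $O(m\log^3n)$ on graphs with $m$ edges.

In the privacy literature, deferred acceptance with noisy counters has been used for jointly private allocations [HHR+14, KMRW15]. Greedy matchings give private sublinear-time estimates of matching size, with a factor-two loss and an additive error [BGM22]. Our noisy group sizes follow the Reorder-Slice-Compute idea of Cohen, Lyu, Nelson, Sarlós and Stemmer [CLN+23]. Their theorem gives approximate DP, and we prove a pure DP version for a single sorted order.

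## 3 Technical Background on Differential Privacy

Two lists are *neighbors* if one is obtained from the other by inserting a record. Logarithms are natural unless a base is shown. Running times count real arithmetic, elementary functions and uniform samples at unit cost. As in [KS23], elements are looked up in a hash table.

**Definition 3.1 (Differential Privacy [DMNS06]).** Two distributions are *$\varepsilon$-close* if their probabilities for every event are within a factor $e^\varepsilon$ of each other. An algorithm is *$\varepsilon$-DP* if its output distributions on any two neighbors are $\varepsilon$-close.

Privacy parameters add under adaptive composition, and closeness parameters add along a chain of distributions. The variable $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. It satisfies $\mathbb P[|\mathrm{Lap}(b)|>tb]=e^{-t}$, and its shift by $\Delta$ is $(|\Delta|/b)$-close to it. A function has *sensitivity* $\Delta$ if its values on neighbors differ by at most $\Delta$. The next result is used only for Theorem 1.2.

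**Theorem 3.2 (Generalized Exponential Mechanism [RS15, Theorem 1.4]).** Given scores $s_1,\dots,s_J$ with sensitivities $\Delta_1,\dots,\Delta_J$, an $\varepsilon$-DP algorithm running in time $O(J^2)$ selects $\hat a$ such that, with probability at least $1-\beta$,
$$s_{\hat a}\ge\max_a\ s_a-\frac{4\Delta_a}\varepsilon\log\frac J\beta .$$

We also use the Chernoff bounds $\mathbb P[X\ge2\mu]\le e^{-\mu/3}$ and $\mathbb P[X\le\mu/2]\le e^{-\mu/8}$ for a binomial variable $X$ with mean $\mu$.

## A Proofs

### A.1 The Offer Process

Call a set of offers *reachable* if it can be built from the empty set by making due offers. In a reachable set, the offers of each element form a prefix of its list, and all but possibly the last are rejected. Thus no element is held twice. At termination, an element that is not held has had its entire list rejected. We call such an element *unplaced*.

**Lemma A.1 (Stability).**

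1. The final set of offers does not depend on the order of execution.
2. A reachable set stays reachable when capacities or the floor are lowered.
3. Deleting a person whose bins have total capacity $\Delta$ changes the total final load of any fixed collection of bins by at most $\Delta$. Deleted bins count as having load zero.

*Proof.* An offer to a bin of capacity $c$ is rejected exactly when the bin has received at least $c$ better offers. A rejection therefore persists when offers are added or capacities are lowered. Lowering the floor only appends offers to the lists. This proves part 2.

Let $P$ be a set in which no offer is due. By persistence and induction along an execution, every reachable set is contained in $P$. Any two final sets thus contain each other, proving part 1.

For part 3, deleting a person has the same effect as setting their capacities to zero. Let $c\le c'$ be the two capacity vectors, with final sets $P,P'$ and loads $z,z'$. The set $P'$ is reachable under $c$, so $P'\subseteq P$. An element unplaced under $c'$ is therefore unplaced under $c$, which gives $\sum_bz_b\le\sum_bz_b'$. Writing $P_b$ for the offers to bin $b$, we also have
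$$z_b'=\min(c_b',|P_b'|)\le\min(c_b,|P_b|)+c_b'-c_b=z_b+c_b'-c_b .$$
So the positive entries of $z'-z$ sum to at most $\Delta$. The sum of all entries is nonnegative, so the negative entries sum to at least $-\Delta$. ∎

For $B\subseteq[n]$, let $\mathrm{ex}(B)$ be the number of elements of $D$ whose owners all lie in $B$. Consider the network with source-to-person arcs of integer capacity $\lambda$, unbounded arcs from people to their elements, and element-to-sink arcs of capacity $1$. The max-flow min-cut theorem gives
$$\mathrm{DC}(D;\lambda)=\min_{B\subseteq[n]}\big\{\mathrm{DC}(D)-\mathrm{ex}(B)+\lambda|B|\big\}.\tag{1}$$
Fix a minimizer $C_\lambda$. Using it in (1) for another limit $\lambda'$ yields
$$\mathrm{DC}(D;\lambda')\le \mathrm{DC}(D;\lambda)+(\lambda'-\lambda)|C_\lambda|.\tag{2}$$
Adding (2) to its version with $\lambda$ and $\lambda'$ exchanged shows that $|C_\lambda|$ is nonincreasing in $\lambda$.

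For a completed process and $r\ge f$, let $F_r$ be the set of people whose main bin has rejected an offer of depth $r$. Put $B_r=F_r\cup\{i:d_i<r\}$.

**Lemma A.2 (Expansion).** Suppose every main bin has capacity $\ell$, and let $g$ be the count. For arbitrary overflow capacities, all integers $\lambda\ge1$ and all $r\ge f$,
$$\mathrm{DC}(D;\lambda)\le g+\lambda|B_f|,\tag{3}$$
$$\mathrm{DC}(D;\lambda)\le g-\ell|F_r|+\lambda|B_{r+1}|,\tag{4}$$
$$\ell|F_r|\le\ell|C_\lambda|+\lambda|B_{r+1}|.\tag{5}$$

*Proof.* Each of the $\mathrm{DC}(D)-g$ unplaced elements has all its owners in $B_r$, for every $r\ge f$. Taking $B=B_f$ in (1) gives (3).

The main bin of a person in $F_r$ holds exactly $\ell$ offers, all of depth at most $r$. An element making such an offer has had all its offers of depth $r+1$ rejected. Its owners therefore lie in $B_{r+1}$. Hence $\mathrm{ex}(B_{r+1})\ge\mathrm{DC}(D)-g+\ell|F_r|$, and (1) gives (4).

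The elements held by the main bins of $F_r\setminus C_\lambda$ have all their owners in $B_{r+1}$, and each has an owner outside $C_\lambda$. Thus
$$\ell|F_r\setminus C_\lambda|\le\mathrm{ex}(B_{r+1}\cup C_\lambda)-\mathrm{ex}(C_\lambda)\le\lambda|B_{r+1}|,$$
where the last step holds because $C_\lambda$ minimizes (1). This proves (5). ∎

### A.2 The Linear-Time Algorithm

We first record some facts about the parameters. We have $f(0)=0$. Since $\log(a+3)\le4\log(a+2)$, we have $f(a)\le f(a+1)\le f(a)+1$, and so $f(a)\le a$. Minimality of $f(a)$ and the inequality $w_a\ge(a+2)^{-3}$ give
$$K_a\le\max\Big\{K,\frac{24}\eta\log(a+2)\Big\},\qquad \log\frac1{\gamma^2w_a}\le\frac{\eta K}{16}+\frac{\eta K_a}2\le\eta K_a.\tag{6}$$
We will also use the identity
$$K_a2^{a+r-f(a)}=K4^rp_{a,r}.\tag{7}$$

An element makes a second offer to a main bin only after that bin has rejected it. So a main bin of capacity at least $|u_i|$ never rejects, and that person's overflow bins receive nothing. Consequently,
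$$q_a=0\quad\text{and}\quad T_a=\frac{\gamma}{(a+1)^2}\qquad\text{whenever }2^a\ge\max_i|u_i|.\tag{8}$$
In particular, $\hat a$ is well defined.

Call a scale $a\ge3$ *ample* if $|C_{2^{a-3}}|\le24K_a$. This property does not depend on the algorithm's randomness. Every scale above an ample scale is ample.

**Lemma A.3 (Accuracy at One Scale).** Suppose $|\{i:d_i<r\}|\le K4^r$ for all $r\ge0$. For every $a\ge3$ and all values of the $U_{i,r}$, the process at scale $a$ satisfies the following.

1. $g_a\ge\mathrm{DC}(D;\lambda)-2\lambda K_a$ for all integers $1\le\lambda\le2^{a-3}$.
2. If $a$ is ample, then $|F_r|\le49K4^r$ for all $r\ge f(a)$.

*Proof.* Both parts use downward induction on $r$, starting from $F_r=\emptyset$ for $r>\max_id_i$.

For part 1, we may assume $g_a<\mathrm{DC}(D;\lambda)$. Then (4) gives $|F_r|\le\frac18(|F_{r+1}|+K4^{r+1})$, so $|F_r|\le K4^r$ by induction. Hence $|B_{f(a)}|\le2K_a$, and (3) applies.

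For part 2, apply (5) with $\lambda=2^{a-3}$ and use the induction hypothesis:
$$|F_r|\le24K_a+\tfrac18(49+1)K4^{r+1}\le49K4^r.\qquad∎$$

**Lemma A.4 (Privacy with Given Depths).** Regard Steps 3–6 of Algorithm 1 as an algorithm whose input is an arbitrary list of pairs $(u_i,d_i)$. This algorithm is $52\eta$-DP.

*Proof.* Let the two lists differ by person $j$, and use the same $U_{i,r}$ in both runs for all other people. Define
$$\xi_r=\min\{1,(2^rU_{j,r})^{-1/2}\},\qquad W=3+\sum_{r\ge1}\xi_r .$$
We claim that at every scale $a$ the bins of $j$ have total capacity at most $2^aW$. The main bin and the overflow bins with $p_{a,r}\ge1$ contribute at most $3\cdot2^a$. Any other bin has $r\ge1$ and capacity $0$ or $1$. Capacity $1$ requires $U_{j,r}<p_{a,r}\le2^{2a-r}$, which implies $1\le2^a\xi_r$. This proves the claim.

Condition on all the $U_{i,r}$. By Lemma A.1, deleting $j$ changes each $g_a$ and $M_{a,r}$ by at most $2^aW$. It therefore changes each $q_a$ by at most $W$. Since $\mathbb P[\hat a\le a]=1/(1+T_a)$,
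$$\mathbb P[\hat a=0]=\frac1{1+T_0},\qquad \mathbb P[\hat a=a]=\frac{\gamma w_{a-1}e^{\eta q_{a-1}}}{(1+T_a)(1+T_{a-1})}\quad(a\ge1).$$
These probabilities change by a factor of at most $e^{3\eta W}$. Given $\hat a$, the density of $\hat\nu$ changes by a factor of at most $e^{\eta W}$. So the conditional output distributions are $4\eta W$-close.

The $\xi_r$ are independent, lie in $[0,1]$, and satisfy $\sum_r\mathbb E\xi_r\le\sum_{r\ge1}2^{1-r/2}<5$. Using $e^x\le1+2x$ on $[0,1]$, we obtain
$$\mathbb E e^{4\eta W}\le e^{12\eta}\prod_{r\ge1}(1+8\eta\,\mathbb E\xi_r)\le e^{52\eta}.$$
By Jensen's inequality, also $\mathbb Ee^{-4\eta W}\ge e^{-52\eta}$. The run without $j$ does not depend on the $U_{j,r}$. Averaging over these variables, and then over the remaining ones, proves the lemma. ∎

**Lemma A.5 (Coupling the Depths).** Let $D'$ be $D$ with one person inserted. There is a bijection $Y'\mapsto Y$ on integer sequences tending to infinity with the following properties.

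1. It changes the probability of any event under Step 2 by a factor between $e^{-\eta}$ and $e^\eta$.
2. All but at most one of the people in $D$ receive the same depth from $(D,Y)$ as from $(D',Y')$.

*Proof.* The sort is stable, so deleting the new person from sorted $D'$ gives sorted $D$. Let $\rho$ be the new person's position. Write $R_t=\sum_{v\le t}\max(Y_v,0)$, and define $R_t'$ likewise, with $R_{-1}=R'_{-1}=0$.

Given $Y'$, let $r$ be least with $R_r'\ge\rho$, and let $s>r$ be least with $Y_s'\ge1$. Obtain $Y$ by subtracting $1$ from coordinates $r+1,\dots,s$.

This map has an inverse: take $r$ least with $R_r\ge\rho$, take $s>r$ least with $Y_s\ge0$, and add $1$ to coordinates $r+1,\dots,s$. On each of the countably many pieces where $(r,s)$ is constant, the map is a translation. Shifting coordinate $t$ by one changes its probability by a factor of at most $e^{\eta2^{-t}}$ in either direction. Since $\sum_{t\ge1}2^{-t}=1$, part 1 follows.

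We have $R_t=R_t'$ for $t<s$ and $R_t=R_t'-1$ for $t\ge s$. Also $R_t'=R_r'$ for $r\le t<s$. Consider the person at position $k\ne\rho$ in $D'$.

- If $k<\rho$, the position is unchanged. The depth is determined by $R_0,\dots,R_r$, which are unchanged.
- If $\rho<k\le R_r'$, then both $k$ and $k-1$ lie in $(R_{r-1},R_r]$. The depth is $r$ in both runs.
- If $k\ge R_r'+2$, both depths are at least $s$. For $t\ge s$, we have $k\le R_t'$ exactly when $k-1\le R_t$. So the depths agree.

Only $k=R_r'+1$ remains. ∎

**Proof of Theorem 1.1.**

**Privacy:** By the Borel–Cantelli lemma, $Y_r\to\infty$ almost surely. Under the bijection of Lemma A.5, the two lists of pairs $(u_i,d_i)$ differ by one insertion and at most one changed depth. A changed depth is a deletion followed by an insertion. By Lemma A.4, the corresponding output distributions are $156\eta$-close. Integrating over the sequences costs a further $\eta$. The total is $157\eta\le\varepsilon$.

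**Lower bound:** We always have $g_{\hat a}\le\mathrm{DC}(D)$. The noise in Step 6 exceeds $\frac{\hat\ell}\eta\log\frac1\gamma$ with probability $\gamma/2\le\beta$.

**Upper bound:** Consider four events.

- **(E1)** $K4^r\le Y_r\le3K4^r$ for all $r$.
- **(E2)** $q_a=0$ for every ample $a$.
- **(E3)** $\gamma\le\Theta\le1/\gamma$.
- **(E4)** The noise in Step 6 has magnitude at most $\frac{\hat\ell}\eta\log\frac1\gamma$.

Event (E1) fails with probability at most $\sum_re^{-\eta K2^r}\le\gamma$. Events (E3) and (E4) fail with probability at most $2\gamma$ and $\gamma$, respectively.

To bound the failure of (E2), fix $Y$ satisfying (E1). At most $\sum_{t<r}3K4^t\le K4^r$ people have depth less than $r$, so Lemma A.3 applies. Fix an ample $a$ and a depth $r\ge f(a)$, and put $p=p_{a,r}$. Bin $(i,r)$ receives an offer only if $i\in F_r$. So at most $49K4^r$ such bins receive offers. If $p\ge1$, this gives $M_{a,r}\le49K4^rp$.

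If $p<1$, run the process at scale $a$ from the empty set. Reveal the capacity of $(i,r)$ only when that bin first receives an offer. The revealed capacities are successive entries of an independent Bernoulli$(p)$ sequence, and $M_{a,r}$ is their sum. Thus $M_{a,r}$ is dominated by a binomial variable with mean $\mu=50K4^rp\ge50K2^{a+r}$, and
$$\mathbb P[M_{a,r}>100K4^rp]\le e^{-\mu/3}\le e^{-K(1+a+r)}.$$
Summed over $a,r\ge0$, these bounds total $e^{-K}/(1-e^{-K})^2\le\gamma$. By (7), event (E2) fails with conditional probability at most $\gamma$.

All four events therefore hold with probability at least $1-5\gamma=1-\beta$. Assume that they do. By (E4) and the choice of $K$,
$$\mathrm{DC}(D)\ge\hat\nu\ge g_{\hat a}-\hat\ell K/16.\tag{9}$$
Fix any integer $\ell\ge1$.

*Case 1: $\hat\ell<32\ell$.* By (E3), $\gamma w_{\hat a}e^{\eta q_{\hat a}}\le T_{\hat a}\le1/\gamma$. Hence $q_{\hat a}\le K_{\hat a}$ by (6). Put $f=f(\hat a)$. In the process at scale $\hat a$, let $B$ consist of the people with $d_i<f$ and those whose bin $(i,f)$ has rejected an offer. Each of these bins holds exactly $\hat\ell$ offers, so
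$$|B|\le K_{\hat a}+M_{\hat a,f}/\hat\ell\le102K_{\hat a}.$$
Every unplaced element has all its owners in $B$. So (1) gives $g_{\hat a}\ge\mathrm{DC}(D;\ell)-102\ell K_{\hat a}$, and (9) gives
$$\hat\nu\ge\mathrm{DC}(D;\ell)-104\,\ell K_{\hat a}.$$
Since $\hat a+2<7+\log_2\ell$, inequality (6) shows that $K_{\hat a}=O\big(\frac1\varepsilon\log\frac{1+\log\ell}\beta\big)$, as required.

*Case 2: $\hat\ell\ge32\ell$.* Here $\hat a\ge5$. If $\hat a-1$ were ample, then (E2) and (E3) would give $T_{\hat a-1}\le\gamma\le\Theta$. This contradicts the minimality of $\hat a$. So, for $\lambda=\hat\ell/16$,
$$|C_\lambda|>24K_{\hat a-1}\ge6K_{\hat a}.$$
As $\ell\le\lambda/2$, inequality (2) gives $\mathrm{DC}(D;\lambda)\ge\mathrm{DC}(D;\ell)+3\lambda K_{\hat a}$. By (9) and Lemma A.3,
$$\hat\nu\ge\mathrm{DC}(D;\lambda)-2\lambda K_{\hat a}-\lambda K\ge\mathrm{DC}(D;\ell).$$

**Computational efficiency:** This is Lemma B.2. ∎

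### A.3 The Remaining Results

**Proof of Theorem 1.2.**

**Privacy:** Step 1 is $\varepsilon/5$-DP. For fixed $h$, the count $g_a$ has sensitivity $2^a$ by Lemma A.1. Steps 3 and 4 are therefore each $2\varepsilon/5$-DP.

**Lower bound:** We have $g_{\hat a}\le\mathrm{DC}(D)$ and $\mathbb P[\hat\nu>g_{\hat a}]=\beta/2$.

**Upper bound:** With probability $1-\beta/2$ we have $\tilde n\ge n$, and hence $2^h>n$. We claim that then $g_a\ge\mathrm{DC}(D;2^{a-1})$ for every $a\in[J]$. Suppose not, and note that $B_r=F_r$ for $r\le h$. Inequality (3) gives $|F_0|\ge1$, and (4) gives $|F_{r+1}|>2|F_r|$ for $r<h$. So $|F_h|\ge2^h>n$, a contradiction.

Next, $\hat\nu\ge s_{\hat a}$ with probability $1-\beta/2$, and the guarantee of Theorem 3.2 holds with probability at least $1-\beta$. For $\ell\le\ell_{\max}$, choose $a=1+\lceil\log_2\ell\rceil$, so that $2\ell\le2^a<4\ell$. When all three events hold,
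$$\hat\nu\ge g_a-\frac{6\cdot2^a}{\varepsilon'}\log\frac J\beta\ge\mathrm{DC}(D;\ell)-\frac{60\ell}\varepsilon\log\frac J\beta .$$

**Computational efficiency:** Lemma B.1 computes $g_J,\dots,g_1$ in time $O(J+(h+1)(n+|D|))$. By Jensen's inequality, $\mathbb Eh=O(\log(n+2+\frac1\varepsilon\log\frac1\beta))$. Selection takes time $O(J^2)$. ∎

**Proof of Proposition 1.3.** Let $t=\lfloor2\kappa\rfloor+1$ and $m=1+\lfloor\log_4L\rfloor$. For $0\le j<m$, let $D_j$ consist of $t$ disjoint records of size $4^j$. With probability at least $1-\beta$, the output $M(D_j)$ lies in $I_j=(\frac12t4^j,\frac32t4^j)$. The dataset $D_j$ is $t$ insertions away from the empty dataset, so
$$\mathbb P[M(\emptyset)\in I_j]\ge e^{-\varepsilon t}(1-\beta).$$
The intervals $I_j$ are disjoint and avoid $[-\kappa,\kappa]$. Accuracy on the empty dataset therefore forces $me^{-\varepsilon t}(1-\beta)\le\beta$. Hence $2\kappa+1\ge R$, where $R=\frac1\varepsilon\log\frac{m(1-\beta)}\beta$. As $R\ge\log9>2$, we conclude that $\kappa\ge R/4$. ∎

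## B Implementing the Offer Process

When the scale decreases, neither the floor nor any capacity increases. By Lemma A.1, we can pass to the next smaller scale by lowering these parameters and continuing from the offers already made. Call a pair $(i,r)$ *active* if the main bin of $i$ receives an offer of depth $r$ at some point in this execution.

**Lemma B.1 (Cost of an Execution).** An execution through $s$ consecutive decreasing scales, possibly interrupted, takes time
$$O\Big(n+|D|+s+\max_id_i+\sum_{(i,r)\text{ active}}|u_i|\Big).$$
Within this time we can maintain the current count and the value of the formula for $q_a$ at the current loads.

*Proof.* For each element, list its owners in decreasing order of index. In both algorithms, the owners with $d_i\ge r$ form a prefix of this list. The next offer can thus be found in constant time. Keep due offers in a queue. An element whose next offer is below the floor waits in a bucket for that depth until the floor reaches it.

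When $(i,r)$ becomes active, allocate two arrays of length $|u_i|$. They record the offers of depth $r$ to the main bin and to the overflow bin. The active depths of a person form an interval ending at $d_i$, so the main bin's arrays can be linked in order of preference.

Each bin has a pointer that starts at its least preferred position. When the bin exceeds its capacity, advance the pointer and reject the offers it passes, until the excess is gone. A new offer behind the pointer is rejected immediately. This is correct because the bin is then full of better offers, and capacities never increase. Pointers move in one direction, so all offers and rejections cost $O(|u_i|)$ per active pair.

On entering scale $a$, only people with $|u_i|>2^a$ need attention. The other main bins never reject, and their overflow bins are empty. We find these people from a list sorted by size, built once by counting sort. Person $i$ is visited at no more than $|u_i|$ scales. Apart from pointer movements, each visit costs constant time per active pair of $i$, plus a constant.

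These visits also recompute the overflow totals and their normalized maximum. Within a scale, loads only increase, so each later update takes constant time. ∎

We implement Algorithm 1 as follows. Draw the $Y_r$ only until everyone has a depth. Draw $U_{i,r}$ when bin $(i,r)$ first receives an offer. Draw $\Theta$ before starting the process, and begin at the least scale $a_1$ with
$$2^{a_1}\ge\max_i|u_i|\qquad\text{and}\qquad\gamma/(a_1+1)^2\le\Theta.$$
By (8), we know $T_{a_1+1}$, and $\hat a\le a_1$.

At scale $a$, let $q$ denote the formula for $q_a$ evaluated at the current loads. After updating the capacities, and after each offer, test whether
$$T_{a+1}+\gamma w_ae^{\eta q}>\Theta.\tag{10}$$
If so, stop with $\hat a=a+1$. If the process finishes without (10) holding, store $g_a$ and $T_a$ and move to scale $a-1$. If scale $0$ finishes, set $\hat a=0$. Within a scale, $q$ increases to $q_a$, so this procedure finds exactly the $\hat a$ of Step 5.

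**Lemma B.2 (Linear Expected Time).** This implementation takes expected time $O(n+|D|)$.

*Proof.* Sorting takes time $O(n+|D|)$. Since $\sum_r\mathbb P[Y_r<K4^r]=O(1)$, the expected number of $Y_r$ drawn is $O(\log(n+2))$. Since $\mathbb P[\Theta<\gamma/(a+1)^2]\le\gamma/(a+1)^2$, we have $\mathbb Ea_1=O(\log(|D|+2))$. It remains to bound the sum over active pairs in Lemma B.1.

Condition on $\Theta$ and put $t=1+\lceil\max(0,\log\Theta)\rceil$. If no offer is ever made, there is nothing to prove. Otherwise, consider the moment just before the last offer. Let $a$ be the scale at that moment, and let $M_r$ be the load of the overflow bins of depth $r$. Let $A_r$ be the set of people whose bin $(i,r)$ has rejected an offer by then.

If $(i,r-1)$ is active and $r\le d_i$, then $i\in A_r$. Therefore
$$\sum_{(i,r)\text{ active}}|u_i|\le|D|+\sum_{r\ge1}\sum_{i\in A_r}|u_i|.\tag{11}$$
At this moment (10) is false, so $q\le tK_a$ by (6). By (7),
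$$M_r\le101\,tK4^rp_{a,r}\qquad\text{for all }r\ge f(a).\tag{12}$$
For $r<f(a)$, the set $A_r$ is empty.

Fix $r\ge1$ and put $N=204\,tK4^r$. The execution does not use $U_{i,r}$ before drawing it. We may therefore take these values, in the order they are drawn, from a pre-sampled sequence $V_1,V_2,\dots$ of independent uniform variables. Call depth $r$ *good* if both of the following hold:

- $Y_{r-1}\ge K4^{r-1}$;
- for every $p\in\{2^{-1},\dots,2^{-r}\}$, at least $Np/2$ of $V_1,\dots,V_N$ are less than $p$.

By the Laplace tail bound and the Chernoff bound, depth $r$ fails to be good with probability at most
$$\delta_r=e^{-2^r}+re^{-25\cdot2^r}.$$

Suppose $r$ is good. We claim that $|A_r|\le N$. We may assume $r\ge f(a)$, and we put $p=p_{a,r}$.

If $p\ge1$, each bin $(i,r)$ with $i\in A_r$ holds $p$ offers, and (12) proves the claim. Otherwise $p\in\{2^{-1},\dots,2^{-r}\}$, and $M_r$ is the number of values drawn so far at depth $r$ that are less than $p$. If $|A_r|\ge N$, then at least $N$ values have been drawn. This gives $M_r\ge102\,tK4^rp$, contradicting (12). The definition of a good depth covers all possible $p$, so it does not matter that $a$ is random.

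Every $i\in A_r$ has $d_i\ge r$, and hence $i>Y_{r-1}\ge K4^{r-1}$. Let $\sigma_r=|u_{K4^{r-1}}|$, or $\sigma_r=0$ if this index exceeds $n$. A good depth contributes at most $N\sigma_r$ to (11). Any depth contributes at most $|D|$.

Finally, the index blocks $[1,K]$ for $r=1$ and $(K4^{r-2},K4^{r-1}]$ for $r\ge2$ are disjoint. If $\sigma_r>0$, then block $r$ contains at least $\frac34K4^{r-1}$ records, each of size at least $\sigma_r$. Hence $\sum_{r\ge1}K4^r\sigma_r\le\frac{16}3|D|$. Conditional on $\Theta$, the expectation of (11) is thus at most
$$\Big(1+204\cdot\tfrac{16}3\,t+\sum_{r\ge1}\delta_r\Big)|D|=O(t|D|).$$
Since $\mathbb P[\log\Theta>s]\le e^{-s}$, we have $\mathbb Et=O(1)$, which completes the proof. ∎
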